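# On the Dimension of Straight World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Timor et al. (2026) show that imagined rollouts are nearly straight when the latent velocity map has a small Lipschitz constant $\varepsilon$. We determine how far a choice of representation can lower this constant. First, every MDP with a bounded $d$-dimensional state space, $L_f$-Lipschitz dynamics and $K$ actions has an error-free, bounded latent model with any prescribed $\varepsilon>0$, even if its dynamics are chaotic and irreversible. For $L_f>2$ and $\varepsilon\le 1/2$, the worst-case latent dimension is $\Theta((d\log L_f+\log K)/\varepsilon)$. Second, with continuous actions no finite dimension suffices. We give a scalar control system on which every bounded model with $\varepsilon<1$ and no dynamics error predicts rewards no better than a constant. Third, for a fixed policy whose rewards have entropy $h$, we find the least dimension of a smooth model exactly. Outside a countable set of values of $\varepsilon$, it is
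$$\left\lceil \frac{h}{\log(1+\varepsilon)}\right\rceil+\left\lceil \frac{h}{-\log(1-\varepsilon)}\right\rceil .$$

## 1 Introduction

A policy trained in imagination sees the environment through a latent model, whose geometry the designer can choose. Timor et al. (2026) identify two properties worth choosing. Their Lemma 1 and Corollary 1 give a return-error bound that tightens as the Lipschitz constant of the dynamics decreases. Their Proposition 1 concerns the velocity map $v(z)=F(z)-z$ of the latent dynamics $F$. If $v$ is $\varepsilon$-Lipschitz, then the curvature loss of Wang et al. (2026), which is one minus the cosine between consecutive velocities, is at most
$$\frac{\varepsilon^2}{2(1-\varepsilon)}.\tag{1}$$
A small $\varepsilon$ serves both purposes, since it also makes $F$ a $(1+\varepsilon)$-Lipschitz map.

These results leave three questions open. The first is existence: can a given environment be represented with small $\varepsilon$ at all? Such latent dynamics are invertible and separate points slowly, while the environment may merge states in one step and amplify differences quickly. The second is cost: how many latent dimensions are needed? The third is optimality: what is the smallest value of (1) that a given dimension permits?

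**Our contribution.** We answer these questions for deterministic MDPs and bounded latent states.

1. **Existence.** Theorem 1 constructs an error-free model of every Lipschitz MDP with finitely many actions, for every $\varepsilon>0$.
2. **Worst-case dimension.** Theorem 2 shows that its dimension is optimal up to an absolute constant, and bounds the dynamics error of smaller models from below.
3. **Continuous actions.** Theorem 3 gives a one-dimensional system for which no finite latent dimension permits $\varepsilon<1$.
4. **Exact threshold.** Theorem 4 determines the trade-off between dimension, straightness and reward error for a fixed policy. The best value of (1) in dimension $m$ is $(2+o(1))h^2/m^2$.

**Notation.** An MDP has a bounded state space $\mathcal S\subset\mathbb R^d$, an action set $\mathcal A$, dynamics $f_a=f(\cdot,a)$ and rewards $r(\cdot,a)$. We call it $L_f$-Lipschitz if every $f_a$ is $L_f$-Lipschitz and the rewards $r(\cdot,a)$ have a common Lipschitz constant. A *history* is a tuple $\xi=(s_0,a_0,\dots,a_{t-1})$ with $t\ge0$ and arbitrary $s_0\in\mathcal S$. Its current state is $s(\xi)=s_t$, and $\xi a$ is its extension by the action $a$. Norms are Euclidean and logarithms are natural. Throughout, $0<\varepsilon<1$ and
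$$\alpha:=\log(1+\varepsilon),\qquad \beta:=-\log(1-\varepsilon).$$

## 2 Related work

Lipschitz analyses of model error go back at least to Asadi et al. (2018). Gelada et al. (2019) carry them to latent models, assuming that the latent transition has Lipschitz constant below $1/\gamma$, where $\gamma$ is the discount factor. Wang et al. (2026) call linear dynamics $z\mapsto Az+Ba$ $\varepsilon$-straight when $\|A-I\|\le\varepsilon$, and use this to bound the conditioning of planning. Timor et al. (2026) use the nonlinear form of that condition. Unlike these works, which assume a regular latent model, Theorems 1–3 ask when one exists and how large it must be.

A residual map with Lipschitz constant below one is invertible (Behrmann et al., 2019). MacKay et al. (2018) identify forgetting as the main obstacle for reversible recurrent networks, and store forgotten bits in a buffer that grows with time. Our construction borrows two older ideas. From reversible computation (Bennett, 1989), it takes hierarchical checkpoints that are erased only when they can be recomputed. From Assouad (1983), it takes the reuse of coordinates at widely separated scales. Unlike a reversible simulation with growing storage, Theorem 1 runs forever in a bounded subset of a fixed Euclidean space, with near-identity updates and a Lipschitz decoder.

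Bounds on entropy by dimension and expansion rate are classical; see Roth and Roth (2018) and the references there. Reciprocals of expansion and contraction rates appear together in the dimension formula of Young (1982). The converse parts of Theorem 4 are applications of this theory, in particular of the inequality of Ruelle (1978). The closest precedent for its constructive part is Buzzi, Crovisier and Fisher (2018), who build on Newhouse (1978). By perturbing a given long periodic orbit without a dominated splitting, they create horseshoes whose entropy reaches Ruelle's bound. Unlike that perturbation theorem, Theorem 4 starts from prescribed reward sequences and builds an explicit model under a global bound on $F-\mathrm{id}$.

## 3 Straight models of Lipschitz MDPs

Which environments can be straightened? Timor et al. (2026) allow the latent state to encode either the current observation or the whole trajectory. The following definition covers both.

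**Definition 1 (straight latent model).** A *model of dimension $m$* consists of an encoder $\phi$ from histories into a ball of finite radius $R$ in $\mathbb R^m$, latent dynamics $F_a:\mathbb R^m\to\mathbb R^m$, and reward models $\hat r_a:\mathbb R^m\to\mathbb R$ with a common Lipschitz constant $\hat L\in(0,\infty)$. Its errors are
$$\varepsilon_{\rm dyn}:=\sup_{\xi,a}\|F_a(\phi(\xi))-\phi(\xi a)\|,\qquad \varepsilon_{\rm rew}:=\sup_{\xi,a}|\hat r_a(\phi(\xi))-r(s(\xi),a)|.$$
The model is *consistent* if $\varepsilon_{\rm dyn}=0$, and *exact* if also $\varepsilon_{\rm rew}=0$. It is *$\varepsilon$-straight* if every velocity map $v_a:=F_a-\mathrm{id}$ is $\varepsilon$-Lipschitz.

Straightness is thus required across rollouts as well as along each one. It is enough to check it on the range of $\phi$, because a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun, 1934). In an exact model, encoding $s_0$ once and then iterating the maps $F_a$ reproduces every reward of every action sequence.

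**Theorem 1 (every Lipschitz MDP can be straightened).** *Let $L_f\ge1$. Every $L_f$-Lipschitz MDP with $K<\infty$ actions has an exact $\varepsilon$-straight model of dimension*
$$m\le 1250\left(d+\frac{d\log L_f+\log(K+1)}{\varepsilon}\right).$$
*In this model, the current state is a Lipschitz function of the latent state.*

*Proof.* See Appendix A.1.

The difficulty is to obtain a finite dimension at all. Storing past states in shared coordinates with decaying weights allows their differences to cancel. Storing only the initial state and a fading action log can make the decoder discontinuous, since the current state may depend on arbitrarily old actions.

Our model stores quantized checkpoints at infinitely many levels. Level $\ell$ is refreshed on a time scale of order $2^\ell$, has precision $e^{-\Theta(2^\ell)}$, and is written at amplitude $e^{-\Theta(2^\ell)}$. A checkpoint is created and erased only while its amplitude is far below that of the finer checkpoint and the actions that determine it. These operations therefore have a negligible effect on the Lipschitz constant.

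**Planning horizon.** Taking $\varepsilon=(1-\gamma)/2$ gives $\gamma\operatorname{Lip}(F_a)<1$. This is the contraction hypothesis of Gelada et al. (2019), and that of Timor et al. (2026) for constant policies. Theorem 1 meets it for any $L_f$, in dimension linear in $1/(1-\gamma)$.

**Memory.** The use of histories cannot be avoided. Each $F_a$ is injective, so no encoder of the current state alone is exact and straight when an action merges two states with different rewards.

## 4 The dimension that straightening requires

A straight model can neither create nor destroy a distinction quickly.

**Lemma 1 (two-sided drift).** *In an $\varepsilon$-straight model, let $E(\xi,\xi'):=\|\phi(\xi)-\phi(\xi')\|+2\varepsilon_{\rm dyn}/\varepsilon$. For every action $a$,*
$$e^{-\beta}E(\xi,\xi')\le E(\xi a,\xi'a)\le e^{\alpha}E(\xi,\xi').$$

*Proof.* The vector $\phi(\xi)-\phi(\xi')$ changes in one step by at most $\varepsilon\|\phi(\xi)-\phi(\xi')\|+2\varepsilon_{\rm dyn}=\varepsilon E(\xi,\xi')$. ∎

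The latent state must therefore hold the distinctions that will matter later, together with those that mattered earlier.

**Theorem 2 (dimension lower bound).** *Let $d,K\ge1$ and $J\ge2$ be integers, and let $L_f>J$. Put*
$$h:=d\log J,\qquad m_0:=\frac h\alpha+\frac{h+\log K}{\beta}.$$
*There is an $L_f$-Lipschitz MDP in $\mathbb R^d$ with $K$ actions, not depending on $\varepsilon$, on which every consistent $\varepsilon$-straight model with $\varepsilon_{\rm rew}\le1/4$ has $m\ge m_0$. More generally, every $\varepsilon$-straight model with $\varepsilon_{\rm rew}\le 1/4$ and $m<m_0$ satisfies*
$$(m_0-m)\log\frac{\varepsilon}{8\hat L\varepsilon_{\rm dyn}}\le h+m\log(12\hat LR).\tag{2}$$

*Proof.* See Appendix A.2.

**Corollary 1 (worst-case dimension).** *For $L_f>2$ and $\varepsilon\le1/2$, the least dimension that suffices for exact $\varepsilon$-straight models of all $L_f$-Lipschitz MDPs in $\mathbb R^d$ with $K$ actions is $\Theta((d\log L_f+\log K)/\varepsilon)$, with absolute constants.*

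*Proof.* The upper bound is Theorem 1. For the lower bound, take $J=\lceil L_f\rceil-1\ge\sqrt{L_f}$ in Theorem 2, and use $\alpha\le\varepsilon$ and $\beta\le2\varepsilon$. ∎

Timor et al. (2026) caution that lowering Lipschitz constants might raise the dynamics error. Equation (2) shows when it must. For example, if $m\le m_0/2$, then $2h/m_0\le\log4$ gives $\hat L\varepsilon_{\rm dyn}\ge\varepsilon/(384\hat LR)$. Both $\hat L\varepsilon_{\rm dyn}$ and $\hat LR$ are unchanged by rescaling the latent space.

The dependence on $K$ becomes an impossibility for continuous actions. Fix any $L>1$, and consider the set-point controller
$$\mathcal S=[0,1],\quad \mathcal A=[0,L]\times[0,1],\quad f(s,(g,c))=\operatorname{clip}_{[0,1]}\big(c+g(s-c)\big),\quad r(s,a)=s.\tag{3}$$

**Theorem 3 (continuous actions).** *For every $\varepsilon<1$ and every finite dimension, every consistent $\varepsilon$-straight model of (3) has $\varepsilon_{\rm rew}\ge1/2$.*

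*Proof.* See Appendix A.3.

The constant predictor $\hat r\equiv1/2$ attains this error. Theorem 3 applies even when $L$ is arbitrarily close to one.

## 5 The exact dimension for a fixed policy

Timor et al. (2026) state (1) for autonomous latent dynamics, and in that case the constants can be determined. Fix a deterministic stationary policy and regard the closed loop as an MDP with one action. In this section we assume only that rewards are bounded.

For $\tau>0$, let $M(n,\tau)$ be the least number of vectors in $\mathbb R^n$ needed to approximate every reward sequence $(r_0,\dots,r_{n-1})$ within $\tau$ in each coordinate. Every state can be an initial state, so $M(\cdot,\tau)$ is submultiplicative. Define the *reward entropy* and the *capacity* of dimension $m$ by
$$h(\tau):=\lim_{n\to\infty}\frac{\log M(n,\tau)}n,\qquad C_m:=\max_{k\in\{0,\dots,m\}}\min\{k\alpha,(m-k)\beta\}.$$

**Theorem 4 (capacity of straight models).**

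*(a) If $h(\tau)<C_m$, there is a consistent $\varepsilon$-straight model of dimension $m$ with $C^\infty$ dynamics and $\varepsilon_{\rm rew}\le\tau$.*

*(b) If $h(\tau)>C_m$, every consistent $\varepsilon$-straight model of dimension $m$ with $C^1$ dynamics has $\varepsilon_{\rm rew}\ge\tau$.*

*(c) If $h(\tau)(1/\alpha+1/\beta)>m$, the conclusion of (b) holds without differentiability.*

*Proof.* See Appendix A.4.

**Corollary 2 (exact dimension).** *Suppose that $h:=\sup_\tau h(\tau)$ is finite and that neither $h/\alpha$ nor $h/\beta$ is an integer. The least dimension in which consistent $\varepsilon$-straight models with $C^1$ dynamics reach arbitrarily small reward error is $\lceil h/\alpha\rceil+\lceil h/\beta\rceil$. Dropping differentiability saves at most one dimension.*

*Proof.* At this dimension $C_m>h$, and at every smaller dimension $C_m<h$. Apply (a) and (b). Without differentiability, (c) gives $m\ge\lceil h/\alpha+h/\beta\rceil$. ∎

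For example, the tent map on $[0,1]$ with reward $r(s)=s$ has $h=\log2$. At $\varepsilon=0.01$ it needs exactly $70+69=139$ latent dimensions, with or without differentiability.

**Corollary 3 (the best curvature guarantee).** *For a consistent $\varepsilon$-straight model of dimension $m$ with $\varepsilon_{\rm rew}<\tau$, the bound (1) is at least $2h(\tau)^2/m^2$. If $0<h<\infty$, the value $(2+o(1))h^2/m^2$ is attained as $m\to\infty$, with arbitrarily small reward error.*

*Proof.* The bound (1) equals $\cosh\beta-1\ge\beta^2/2$. Part (c) and $\alpha\le\beta$ give $\beta\ge2h(\tau)/m$. For attainment, apply (a) with $\alpha=h/(\lfloor m/2\rfloor-1)$. ∎

This floor applies to the guarantee (1). The curvature loss itself can be much smaller. In the model of Appendix A.4, enlarging the clock radius drives the loss to $1-\cos(2\pi/P)$, and the clock period $P$ can be arbitrarily large. A small measured curvature loss therefore does not certify a small velocity Lipschitz constant.

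## 6 Discussion

Under a fixed policy, straightening costs about $h/\varepsilon$ dimensions for the future and as many again for the past. With control, the model may also have to remember its actions.

Two caveats limit the scope of these results. The lower bounds use bounded latent states and arbitrarily long rollouts. The constructions establish representability only: their encoders quantize, and we make no claim that they are learnable or that their latent sets attract nearby points. Requiring attraction creates further obstructions (Lu, 2026). The optimal constant in Corollary 1 and the boundary case $h(\tau)=C_m$ remain open.

## A Full proofs

We use two standard volume estimates. A $\delta$-separated subset of a ball of radius $R$ in $\mathbb R^m$ has at most $(1+2R/\delta)^m$ points. A maximal such subset has at least $(R/\delta)^m$ points.

### A.1 Proof of Theorem 1

Translate and rescale so that $\mathcal S\subset[0,1]^d$. Set
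$$L:=\max\{L_f,e^\varepsilon\},\quad b:=\frac\varepsilon2,\quad \mu:=e^{-b/26},\quad q:=\Big\lceil\frac{11d\log L}{b}\Big\rceil,\quad n:=\Big\lceil\frac{26\log(4K)}b\Big\rceil.$$
For a large integer $N$ and each level $\ell\ge0$, set
$$N_\ell:=2^\ell N,\qquad \theta_\ell:=e^{-bN_\ell},\qquad \delta_\ell:=L^{-10N_\ell},\qquad P_\ell:=18nN_\ell .$$
Thus $\theta_{\ell+1}=\theta_\ell^2$ and $\delta_{\ell+1}=\delta_\ell^2$. Below, $o(1)$ and $O(\cdot)$ refer to $N\to\infty$ with $d,L,K,\varepsilon$ fixed, and are uniform over levels and histories. For large $N$, each tail of $\sum_\ell\theta_\ell$ or $\sum_\ell\theta_\ell^{1/2}$ is at most twice its first term.

Label the actions $1,\dots,K$ and put $f_0:=\mathrm{id}$. Extend each history to negative times by $a_i:=0$ and $s_i:=s_0$ for $i<0$.

**Step 1: checkpoints.** Partition $\mathbb R^d$ into half-open dyadic cubes with side in $(\delta_\ell/(2\sqrt d),\delta_\ell/\sqrt d]$. Choose a point of $\mathcal S$ in each cube that meets $\mathcal S$. Let $\mathcal S_\ell$ be the set of chosen points, and let $Q_\ell:\mathcal S\to\mathcal S_\ell$ send a state to the chosen point of its cube. The partitions are nested, so for large $N$,
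$$\|Q_\ell(s)-s\|\le\delta_\ell,\qquad Q_\ell\circ Q_{\ell+1}=Q_\ell,\qquad |\mathcal S_\ell|\le L^{11dN_\ell}\le\theta_\ell^{-q}.$$
Hence there is a map $c_\ell$ from $\mathcal S_\ell$ to the unit ball of $\mathbb R^q$ that sends distinct points at least $\theta_\ell$ apart.

For a history of length $t$ and integers $j$ with $jN_\ell\le t$, define checkpoints $x_{\ell,j}\in\mathcal S_\ell$ as follows. If $j\le0$, let $x_{\ell,j}:=Q_\ell(s_0)$. If $j>0$, let
$$x_{\ell,j}:=Q_\ell\Big(f_{a_{jN_\ell-1}}\circ\dots\circ f_{a_{iN_{\ell+1}}}(x_{\ell+1,i})\Big),\qquad i:=\lfloor j/2\rfloor-4.\tag{4}$$
The recursion terminates because $i<j$. Identity (4) also holds for $j\le0$, since all its actions are then $0$ and $Q_\ell\circ Q_{\ell+1}=Q_\ell$. Call $(\ell+1,i)$ the *parent* of $(\ell,j)$. Extending a history does not alter its existing checkpoints.

The composition in (4) has $(j-2i)N_\ell\in\{8N_\ell,9N_\ell\}$ factors. For large $N$ we have $\delta_\ell+L^{9N_\ell}\cdot2\delta_{\ell+1}\le2\delta_\ell$. Induction on $j$, simultaneously for all levels, gives
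$$\|x_{\ell,j}-s_{jN_\ell}\|\le2\delta_\ell.\tag{5}$$

**Step 2: the encoder.** The *age* of checkpoint $(\ell,j)$ is $u=t-jN_\ell$. The checkpoint is *active* if $0\le u\le17N_\ell$. Its weight is
$$w_\ell(u):=\theta_\ell\exp\big(-b\operatorname{dist}(u,[4N_\ell,13N_\ell])\big)\quad\text{for }0<u\le17N_\ell,$$
and $w_\ell(u):=0$ otherwise. Nonzero weights lie in $[\theta_\ell^5,\theta_\ell]$. Only checkpoints active at time $t$ can have nonzero weight at time $t$ or $t+1$, and for them
$$|w_\ell(u+1)-w_\ell(u)|\le(e^b-1)w_\ell(u)+2\theta_\ell^5.\tag{6}$$
The last term covers creation at $u=0$ and erasure at $u=17N_\ell$.

The parent of an active checkpoint has age in $[8N_\ell,26N_\ell]=[4N_{\ell+1},13N_{\ell+1}]$. It is therefore active, and has its full weight $\theta_{\ell+1}$.

The latent state $\phi(\xi)$ consists of 56 orthogonal blocks.

- A *clock* $\kappa:=\sum_{\ell\ge0}\theta_\ell^{1/2}\exp(2\pi\mathrm i\,t/P_\ell)\in\mathbb C=\mathbb R^2$.
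- An *action log* $g:=\theta_0\sum_{u\ge1}\mu^ua_{t-u}\,e_{(t-u)\bmod n}\in\mathbb R^n$, where $e_0,\dots,e_{n-1}$ is the standard basis.
- For each $(p,p')\in\mathbb Z_3\times\mathbb Z_{18}$, a *register*
$$y:=\sum_{\ell\equiv p\ (3),\ \ j\equiv p'\ (18)}w_\ell(t-jN_\ell)\,c_\ell(x_{\ell,j})\in\mathbb R^q.$$

Each register contains at most one active checkpoint of each level. All blocks are bounded, and $\|g\|=O(\theta_0)$. The dimension is $m=2+n+54q$. This satisfies the stated bound, because $\log L\le\log L_f+\varepsilon$ and $4K\le(K+1)^2$.

**Step 3: comparing two histories.** Fix histories $\xi,\xi'$ of lengths $t,t'$, and an action $a$. Write $\Delta$ for a difference between $\xi$ and $\xi'$, and $\Delta^+$ for the corresponding difference between $\xi a$ and $\xi'a$. Put $D:=\|\Delta\phi\|$. Let $k$ be the least level with $P_k\nmid t-t'$. If $t=t'$, put $k=\infty$ and $\theta_\infty=0$.

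*Clock.* For finite $k$, the terms of $\Delta\kappa$ with $\ell<k$ vanish. The term at level $k$ has modulus at least $4\theta_k^{1/2}/P_k$, and the later terms have total modulus at most $4\theta_k$. Since $P_k\theta_k^{1/2}=o(1)$, the term at level $k$ dominates. In one time step, each term changes by at most $2\pi/P_0$ times its modulus. Therefore
$$\theta_k\le o(1)D,\qquad|\Delta^+\kappa-\Delta\kappa|\le o(1)D.\tag{7}$$
Both inequalities are trivial for $k=\infty$.

*Action log.* If $k=0$, then $\|\Delta^+g-\Delta g\|=O(\theta_0)\le o(1)D$ by (7). If $k\ge1$, then $n\mid t-t'$, so $\Delta^+g=\mu\Delta g$. In either case,
$$\|\Delta^+g-\Delta g\|\le(e^b-1)\|\Delta g\|+o(1)D.\tag{8}$$
Moreover, for $k\ge1$,
$$a_{t-u}\ne a'_{t'-u}\quad\Longrightarrow\quad\|\Delta g\|\ge\tfrac12\theta_0\mu^u.\tag{9}$$
To see this, take the most recent disagreement in the same coordinate, at age $u'\le u$. It contributes at least $\theta_0\mu^{u'}$. Older disagreements contribute at most $\theta_0\mu^{u'}K\mu^n/(1-\mu^n)\le\theta_0\mu^{u'}/3$.

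*Registers.* At a level $\ell<k$, the difference $t-t'$ is a multiple of $18N_\ell$. The active checkpoints of the two histories therefore form pairs with equal age and equal register.

Fix a register $y$. For $\ell<k$, let $T_\ell=w_\ell(u)(c_\ell(x)-c_\ell(x'))$ be the contribution to $\Delta y$ of its level-$\ell$ pair $(x,x')$, with $T_\ell=0$ if there is no such pair. The levels $\ell\ge k$ contribute $O(\theta_k)\le o(1)D$ to both $\Delta y$ and $\Delta^+y$.

A nonzero $T_\ell$ has norm in $[\theta_\ell^6,2\theta_\ell]$. All later terms in the same register have total norm at most $4\theta_{\ell+3}=4\theta_\ell^8$. The first nonzero term thus dominates, and
$$\sum_{\ell<k}\|T_\ell\|\le(1+o(1))\Big\|\sum_{\ell<k}T_\ell\Big\|\le\|\Delta y\|+o(1)D.\tag{10}$$

**Step 4: nearby latent states share their checkpoints.** We claim the following for large $N$.

> $(\ast)$ If $D<\theta_\ell^4/2$, then $k>\ell+1$, the last $26N_\ell$ actions of the two histories agree, and every active pair at level $\ell$ consists of equal checkpoints.

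If $k\le\ell+1$, then (7) gives $D\ge\theta_{\ell+1}=\theta_\ell^2$, a contradiction. If one of the last $26N_\ell$ actions differs, then (9) gives $D\ge\theta_0\theta_\ell/2\ge\theta_\ell^2/2$, again a contradiction.

Now take an active pair at level $\ell$. Since $18N_{\ell+1}\mid t-t'$, the two parents also form a pair, and its weight is $\theta_{\ell+1}$. If the parents differed, their contribution would have norm at least $\theta_{\ell+1}^2=\theta_\ell^4$, and (10) would give $D\ge\theta_\ell^4/2$. So the parents are equal. The actions used in (4) are among the last $26N_\ell$, so they are equal too. Identity (4) now proves $(\ast)$.

**Step 5: straightness.** By $(\ast)$, an unequal active pair can occur at level $\ell$ only if $\theta_\ell^4\le2D$. Equal pairs contribute nothing to $\Delta y$ or $\Delta^+y$. Equations (6) and (10) therefore give, for every register,
$$\|\Delta^+y-\Delta y\|\le(e^b-1)\sum_{\ell<k}\|T_\ell\|+\sum_{\ell:\ \theta_\ell^4\le2D}4\theta_\ell^5+o(1)D\le(e^b-1)\|\Delta y\|+o(1)D.$$
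Here the second sum is at most $8D\sum_\ell\theta_\ell=o(1)D$. Combining this with (7) and (8) over the 56 orthogonal blocks yields
$$\|\Delta^+\phi-\Delta\phi\|\le(e^{\varepsilon/2}-1+o(1))D\le\varepsilon D$$
for large $N$. Fix such an $N$. Then $v_a(\phi(\xi)):=\phi(\xi a)-\phi(\xi)$ is well defined and $\varepsilon$-Lipschitz on the range of $\phi$. Extend it by Kirszbraun's theorem and put $F_a:=\mathrm{id}+v_a$. The model is consistent and $\varepsilon$-straight.

**Step 6: decoding.** Suppose $D<\theta_\ell^4/2$. By $(\ast)$, the latest level-$\ell$ checkpoints of the two histories agree, as do the fewer than $N_\ell$ actions taken since. By (5),
$$\|s(\xi)-s(\xi')\|\le4\delta_\ell L^{N_\ell}=4L^{-9N_\ell}\le4\theta_\ell^8=4\theta_{\ell+1}^4.$$
If $D=0$, this holds for every $\ell$, so the states coincide. If $0<D<\theta_0^4/2$, take the largest admissible $\ell$. Then $\theta_{\ell+1}^4\le2D$, so the states are within $8D$. If $D\ge\theta_0^4/2$, they are within $\sqrt d\le2\sqrt d\,\theta_0^{-4}D$.

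Thus $s(\xi)$ is a Lipschitz function of $\phi(\xi)$. Compose this function with $r(\cdot,a)$ and extend to $\mathbb R^m$. This gives reward models with $\varepsilon_{\rm rew}=0$. ∎

### A.2 Proof of Theorem 2

**The MDP.** Choose disjoint closed intervals $I_1<\dots<I_J$ in $[0,1]$, each of length $1/L_f$. Let $T:[0,1]\to[0,1]$ be the continuous map that sends these intervals affinely onto $[0,1]$ with alternating orientations, and is constant on each complementary interval. Applied coordinatewise, $T$ is $L_f$-Lipschitz on $[0,1]^d$. Every finite sequence of boxes $I_{j_1}\times\dots\times I_{j_d}$ is the itinerary of some point under $T$.

Let $e_1$ be the first coordinate vector, and set
$$\mathcal A:=\{2,4,\dots,2K\},\qquad\mathcal S:=\{x+ce_1:x\in[0,1]^d,\ c\in\mathcal A\},\qquad f(x+ce_1,a):=T(x)+ae_1.$$
The map $x+ce_1\mapsto x$ is 1-Lipschitz, because different cubes are at least one apart in the first coordinate. Hence each $f_a$ is $L_f$-Lipschitz.

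Call the $KJ^d$ translated boxes *cells*. They are disjoint and compact, so we can choose a Lipschitz reward $r(s)$ that equals a different integer on each cell. If $\varepsilon_{\rm rew}\le1/4$, histories ending in different cells have latent distance at least $\sigma:=1/(2\hat L)$. In particular, $\sigma\le2R$.

**The packing.** Fix $u\ge0$, and put $n_-:=\lfloor u/\beta\rfloor$ and $n_+:=\lfloor u/\alpha\rfloor$. Specify a box for each time $0,\dots,n_-+n_+$, and an offset $c$ for each time $0,\dots,n_-$. Each specification is realized by a history of length $n_-$: the initial state determines all boxes and the first offset, and the actions determine the other offsets. Choose one history for each specification. Their number is
$$J^{d(n_-+n_++1)}K^{n_-+1}\ge e^{m_0u-h}.$$

Take two of these histories. Suppose first that they occupy different cells at some time up to $n_-$. From the last such time onward their actions agree, since a cell determines the preceding action. The lower bound in Lemma 1 then gives $E\ge\sigma e^{-\beta n_-}$ at time $n_-$.

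Otherwise, any common continuation places them in different cells within $n_+$ steps. The upper bound in Lemma 1 then gives $E\ge\sigma e^{-\alpha n_+}$ at time $n_-$. In both cases, $E\ge\sigma e^{-u}$.

If $e^u\le\varepsilon/(8\hat L\varepsilon_{\rm dyn})$, then $2\varepsilon_{\rm dyn}/\varepsilon\le\sigma e^{-u}/2$, so the latent states are $(\sigma e^{-u}/2)$-separated. Therefore
$$e^{m_0u-h}\le(1+4Re^u/\sigma)^m\le(12\hat LR\,e^u)^m.$$
When $\varepsilon_{\rm dyn}=0$, letting $u\to\infty$ gives $m\ge m_0$. Otherwise, take $u=\log(\varepsilon/(8\hat L\varepsilon_{\rm dyn}))$ to obtain (2). If this logarithm is negative, (2) is immediate because $12\hat LR\ge3$. ∎

### A.3 Proof of Theorem 3

Suppose $\varepsilon_{\rm rew}<1/2$. Histories ending at $0$ and at $1$ then have latent distance at least $\sigma:=(1-2\varepsilon_{\rm rew})/\hat L>0$.

Fix $K\ge2$, let $G:=\{1/K,2/K,\dots,1\}$, and choose an integer $p$ with $L^p\ge2K$. For $s<s'$ in $G$, repeating the action $(L,(s+s')/2)$ a total of $p$ times sends $s$ to $0$ and $s'$ to $1$. By Lemma 1, histories ending at different points of $G$ have latent distance at least $\sigma e^{-\alpha p}$.

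Consider the $K^n$ histories that start at $0$ and take $n$ actions of the form $(0,c)$ with $c\in G$. Such an action sets the state to $c$. Two of these histories are at different points of $G$ just after their last differing action, and they take the same actions afterwards. By Lemma 1, their final latent distance is at least $\sigma e^{-\alpha p-\beta n}$. Hence
$$K^n\le\big(1+2R\sigma^{-1}e^{\alpha p+\beta n}\big)^m.$$
Letting $n\to\infty$ gives $\log K\le m\beta$. This fails for large $K$. ∎

### A.4 Proof of Theorem 4

**Part (a).** We encode blocks of rewards as digits. Each digit grows along an expanding axis, turns through a right angle, and then shrinks along a contracting axis.

*Parameters.* Choose positive integers $k,l$ with $k+l=m$, and a number $\rho$, such that $h(\tau)<\rho<\min\{k\alpha,l\beta\}$. Put
$$\lambda:=e^{\rho/k},\qquad\mu:=e^{-\rho/l},\qquad A:=\operatorname{diag}(\lambda I_k,\mu I_l).$$
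Then $\varepsilon_1:=\|A-I\|<\varepsilon$. Fix $\varepsilon_2\in(\varepsilon_1,\varepsilon)$ and an integer $W$ with $\pi/(2W)\le\varepsilon_1$. Let $B:=M(n+W,\tau)$. Since $h(\tau)<\rho$, we can choose $n$ so large that
$$\eta:=\frac{2Be^{-\rho n}}{1-e^{-\rho n}}\le1-\frac{\varepsilon_1}{\varepsilon_2}.$$
Fix $B$ codewords that approximate all reward sequences of length $n+W$ within $\tau$. For a rollout and $i\ge0$, let $\omega_i\in\{0,\dots,B-1\}$ index a codeword for the block that starts at time $i(n+W)$. Put $\omega_i:=0$ for $i<0$. These digits depend only on $s_0$.

*Moving the digits.* Write $e_i$ for the first $k$ coordinate vectors, indexed modulo $k$. Write $e'_i$ for the last $l$, indexed modulo $l$. For $t=j(n+W)+u$ with $0\le u<n+W$, put $\zeta:=jn+\max\{u-W,0\}$ and
$$p_i(t):=\begin{cases}\lambda^{\zeta-in}e_i,&i>j,\\[2pt] \cos\frac{\pi u}{2W}\,e_j+\sin\frac{\pi u}{2W}\,e'_j,&i=j,\ u\le W,\\[2pt] \mu^{\zeta-in}e'_i,&\text{otherwise.}\end{cases}$$
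Let $y_t:=\sum_i\omega_ip_i(t)$. These vectors have norm at most some constant $Y$, and
$$y_{t+1}-y_t=\begin{cases}\omega_j\,(p_j(t+1)-p_j(t)),&u<W,\\ (A-I)y_t,&u\ge W.\end{cases}\tag{11}$$

We have $p_{i+kl}(t+kl(n+W))=p_i(t)$. Two rollouts observed at times congruent modulo $kl(n+W)$ therefore satisfy $\Delta y=\sum_i\Delta\omega_i\,p_i(t)$, after aligning their digit indices.

For $u\le W$, project this sum onto the plane spanned by $e_j$ and $e'_j$. Apart from $j$, only the indices $j+k,j+2k,\dots$ and $j-l,j-2l,\dots$ contribute. Each of these two sequences has weights $e^{-\rho n},e^{-2\rho n},\dots$, so their total contribution is at most $\eta$. As $\Delta\omega_j$ is an integer,
$$\|\Delta y\|\ge(1-\eta)|\Delta\omega_j|\qquad(u\le W).\tag{12}$$
Since $\|p_j(t+1)-p_j(t)\|\le\varepsilon_1$ for $u<W$, equations (11) and (12) show that the two velocities differ by at most $\varepsilon_2\|\Delta y\|$ at every phase $u$. Since $\|Ay\|\ge\mu\|y\|$, they also give
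$$\|\Delta y\|\ge\mu^n(1-\eta)|\Delta\omega_j|\qquad(0\le u<n+W).\tag{13}$$

*Separating the phases.* Choose a multiple $P$ of $kl(n+W)$ with $2\pi/P\le\varepsilon_1$. Encode the history of length $t$ as
$$z_t:=y_t+\Lambda\kappa_t,\qquad\kappa_t:=\cos(2\pi t/P)\,e_0+\sin(2\pi t/P)\,e'_0.$$
For times congruent modulo $P$, the clock terms cancel and the preceding estimates apply. For other pairs of times, $\|\Delta\kappa\|\ge4/P$. The latent distance is then at least $\Lambda\|\Delta\kappa\|-2Y$, and the velocity difference is at most $\varepsilon_1\Lambda\|\Delta\kappa\|+4Y$. For large $\Lambda$, the map $v(z_t):=z_{t+1}-z_t$ is therefore well defined and $\varepsilon_2$-Lipschitz on the range of the encoder.

*Rewards and smoothness.* Divide the range into finitely many pieces according to $t\bmod P$ and the current digit $\omega_j$. By (13) and the choice of $\Lambda$, the pieces are a positive distance apart. On each piece, define $\hat r$ to be entry $u$ of codeword $\omega_j$. This function is Lipschitz, extends to $\mathbb R^m$, and has error at most $\tau$.

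By (11), $v$ is affine on each piece, with linear part $0$ or $A-I$. Extend it by the same affine formulas to the $\delta$-neighborhoods of the pieces. Because the pieces are separated and $\varepsilon_2<\varepsilon$, this extension is $\varepsilon$-Lipschitz for small $\delta$. Extend it to $\mathbb R^m$ by Kirszbraun's theorem, and convolve with a smooth symmetric probability density supported within radius $\delta/2$. The result is smooth and $\varepsilon$-Lipschitz. It is unchanged on the pieces, since symmetric averaging preserves affine maps. Taking $F=\mathrm{id}+v$ proves (a).

**Setup for (b) and (c).** Consider a consistent $\varepsilon$-straight model with $\varepsilon_{\rm rew}<\tau$, and put $\sigma:=(\tau-\varepsilon_{\rm rew})/\hat L$. The closure $Z$ of the range of $\phi$ is compact, and $F(Z)\subset Z$. If the orbit of a point $y\in Z$ stays within $\sigma$ of an encoded rollout for $n$ steps, then $(\hat r(F^ty))_{t<n}$ approximates that rollout's rewards within $\tau$. Hence $M(n,\tau)$ is at most the size of any $(n,\sigma)$-spanning set for $F|_Z$. In particular, $h(\tau)\le h_{\rm top}(F|_Z)$.

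**Part (c).** For $u>0$, put $n_-:=\lfloor u/\beta\rfloor$ and $n_+:=\lfloor u/\alpha\rfloor$. Cover $Z$ by $O(e^{mu})$ sets of diameter at most $\sigma e^{-u}$. Each application of $F$ multiplies distances by a factor in $[e^{-\beta},e^\alpha]$. Two orbits that lie in the same set at time $n_-$ therefore stay within $\sigma$ at all times $0,\dots,n_-+n_+$. Thus
$$\log M(n_-+n_++1,\tau)\le mu+O(1).$$
Letting $u\to\infty$ gives $h(\tau)(1/\alpha+1/\beta)\le m$, which proves (c).

**Part (b).** We use two published results.

- *Variational principle* (Walters, 1982, Chapter 8). The topological entropy of a continuous self-map of a compact metric space is the supremum of the entropies of its ergodic invariant probability measures.
- *Ruelle's inequality* (Ruelle, 1978). For a $C^1$ self-map of a compact manifold, the entropy of an ergodic invariant probability measure is at most the sum of its positive Lyapunov exponents, counted with multiplicity.

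Multiply $v$ by a smooth compactly supported cutoff that equals one near $Z$ and varies slowly in $\log\|z\|$. Since $\|v(z)\|\le\|v(0)\|+\varepsilon\|z\|$, a sufficiently slow cutoff keeps $\sup\|Dv\|<1$. So $F$ agrees near $Z$ with a $C^1$ diffeomorphism of a large flat torus, and Ruelle's inequality applies to this map and to its inverse.

Let $\nu$ be an ergodic invariant probability measure on $Z$. Its Lyapunov exponents lie in $[-\beta,\alpha]$. If $k$ of them are positive, its entropy is at most $k\alpha$. The inverse map has the same entropy and the negated exponents, so the entropy is also at most $(m-k)\beta$. By the variational principle, $h(\tau)\le h_{\rm top}(F|_Z)\le C_m$, which proves (b). ∎
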